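# Fully-Connected Networks Can Learn Local Patterns Exponentially Faster Than Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-pattern is a Boolean function of $k$ consecutive input bits. Malach and Shalev-Shwartz showed that convolutional networks learn every $k$-pattern in time $\mathrm{poly}(n,2^k)$, and that fully-connected networks can be much slower. We show that the separation also runs in the opposite direction. We construct $k$-patterns that two-layer fully-connected and locally-connected networks learn in polynomial time, and on which convolutional networks need $2^{\Theta(k)}$ resources.

All networks are trained by noisy gradient-descent on the square loss. The lower bound covers every cyclic convolutional network with a zero or Gaussian initialized linear readout, whatever its depth, width, kernel size and initial filters. The proof rests on a symmetry of training that does not come from any transformation of the input. Because of this symmetry, shared filters see the power spectrum of a linear signal but not its phases.

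## 1 Introduction

Convolutional networks (CNNs) are designed for data with local structure. Malach and Shalev-Shwartz (2021) gave this design a computational justification. They proved that gradient-descent on a two-layer CNN learns any function of $k$ consecutive bits in time $\mathrm{poly}(n,2^k)$. For a fully-connected network (FCN), the initial gradient can be superpolynomially small already at $k=\log n$. This suggests the following question:

> *If the target is local, is a CNN always at least as good as an FCN, up to polynomial factors?*

There are good reasons to expect a positive answer. A CNN with a position-dependent readout can express any small two-layer network that reads a single window. It also has fewer irrelevant inputs per neuron than an FCN. The factor $2^k$ is needed for arbitrary patterns, whose truth tables have $2^k$ entries, but this obstacle applies to every architecture.

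We show that the answer is negative as soon as $k=\omega(\log n)$. We construct a family of $k$-patterns, called **Huffman patterns**, with three properties.

- A two-layer ReLU FCN with Gaussian weights learns them in polynomial time. So does a locally-connected network (LCN), which is a CNN without weight sharing.
- A two-layer CNN of polynomial size can approximate them.
- A CNN of any depth needs $2^{\Omega(k)}$ resources to noticeably beat the zero predictor.

So, in our training model, *the factor $2^k$ cannot be improved to $2^{o(k)}$, even on patterns that are easy for an FCN*. For $k=\Theta(n)$ the gap is $2^{\Omega(n)}$. Malach and Shalev-Shwartz also saw LCNs outperform CNNs in an experiment, and left the comparison open. Our example shows that the advantage of an LCN can be exponential.

The reason is a **loss of phase**. Our targets have the form $g(s\cdot x)$, where $g$ is a weak linear trend plus a fast oscillation. The trend reveals $s$ to an FCN in one gradient step, and the oscillation is then easy to fit. We prove that the filters of a CNN can extract only the autocorrelation of $s$ from the trend. Exponentially many vectors share this autocorrelation, and the oscillation gives almost no help in choosing among them.

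### 1.1 Related Work

Several works separate these architectures in favor of convolution. Li et al. (2021), Wang and Wu (2023), Lahoti et al. (2024) and Waber et al. (2026) prove polynomial gaps in sample complexity. The closest construction is that of Shalev-Shwartz et al. (2017). They combine a low and a high frequency to show that weight sharing can *help* exponentially when the top layer is known. We borrow this combination, and the use of periodic functions from Shamir (2018). In the other direction, Mori and Weber (2026) find that with correlated inputs an LCN can reach a lower error than a CNN, at equal learning rates or early in training. We know of no earlier superpolynomial advantage of an FCN or an LCN on a local target that the CNN can represent.

Lower bounds for a specific architecture usually rely on equivariance under permutations, sign changes or rotations of the input (Ng, 2004; Li et al., 2021; Abbe and Boix-Adserà, 2022). A Gaussian FCN has all of these symmetries, so they cannot give our separation. The correlational query bounds of Kiani et al. (2024) for convolutional targets also apply to FCNs. Once our symmetry is in place, we finish by comparing with an uninformative run, following Abbe and Sandon (2020) and Abbe and Boix-Adserà (2022). Our positive result follows the familiar scheme of one step on the first layer and then a convex phase (Daniely and Malach, 2020; Ba et al., 2022; Damian et al., 2022).

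The training of *linear* CNNs has been analyzed in the Fourier domain (Gunasekar et al., 2018; Pinson et al., 2023), and Ricci et al. (2026) study the difficulty of learning from the phases of the inputs. Our symmetry concerns the phases of the target, and holds for nonlinear networks. Reflecting the roots of a polynomial is the classical ambiguity of phase retrieval (see Beinert and Plonka, 2015). The polynomials we use are due to Huffman (1962).

## 2 Definitions and Notations

The input $x$ is uniform on $\{\pm1\}^n$, with coordinates indexed by $\mathbb Z_n=\{0,\dots,n-1\}$. The shift is $(Sx)_i=x_{i+1}$. For functions we write $\langle f,h\rangle=\mathbb E_x[f(x)h(x)]$ and $\|f\|^2=\langle f,f\rangle$. We identify a vector $s$ with the polynomial $\sum_i s_iz^i$, and write $s\cdot x=\sum_i s_ix_i$.

Throughout, $k=4m$ is larger than a suitable absolute constant, $d=k/2$, and $n\ge 2k$.

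**Definition 1.** A **convolutional network** is a function
$$h_{u,\theta}(x)=\sum_{j\in\mathbb Z_n}u^{(j)}\cdot\phi_\theta(S^jx),$$
with *readout* $u^{(0)},\dots,u^{(n-1)}\in\mathbb R^q$ and an arbitrary parametrized *body* $\phi_\theta:\{\pm1\}^n\to\mathbb R^q$. Where $\phi_\theta$ is not differentiable, any fixed measurable choice of $\partial_\theta\phi_\theta$ is allowed.

The body $\sigma(Wx_{0\dots k-1}+b)$ gives the network of Malach and Shalev-Shwartz with cyclic padding. Any stack of cyclic stride-one convolutions, nonlinearities and residual connections is also covered.

**Definition 2.** A **fully-connected network** is $h_{u,\theta}(x)=\sum_{i=1}^q u_i\sigma(w_i\cdot x+1)$, where $\sigma$ is the ReLU and $\theta=(w_1,\dots,w_q)$. A **locally-connected network** has $q$ such neurons for each of the $n$ windows of length $k$, and each neuron reads only its own window.

**Training.** Write $\Theta=(u,\theta)$, and let
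$$L_f(\Theta)=\tfrac12\|h_\Theta-f\|^2,\qquad G(\Theta)^2=\mathbb E_x\|\nabla_\Theta h_\Theta(x)\|^2 .$$
At step $t$, *noisy gradient-descent* computes
$$\Gamma_t=\min\{1,R/G(\Theta_t)\}\,\nabla L_f(\Theta_t)+\xi_t,\qquad \xi_t\sim N(0,\tau^2\,\mathrm{Id}),$$
with fresh noise. It then sets $u_{t+1}=u_t-\eta_t\Gamma_t^u$ and $\theta_{t+1}=\theta_t-\eta'_t\Gamma_t^\theta$. The output after $T$ steps is denoted $h_T$.

The noise models finite precision. The factor involving $R$ prevents the network from escaping the noise by rescaling, and has no effect while $G\le R$. We call $TR^2/\tau^2$ the **cost** of the run.

**The targets.** Let $\rho=2^{-1/d}$, and let $\zeta_l=\rho e^{\pi i(2l-1)/d}$ for $l\in[m]$. For $I\subseteq[m]$ put $Z_I=\{\zeta_l,\bar\zeta_l:l\in I\}$. Then $Z=Z_{[m]}$ is the set of roots of $z^d+\frac12$. The Huffman polynomials are
$$P_I(z)=\prod_{\zeta\in Z_I}(z-\zeta)\prod_{\zeta\in Z\setminus Z_I}(1-\bar\zeta z).$$
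They have degree $d$ and real coefficients. On the unit circle $|z-\zeta|=|1-\bar\zeta z|$, so
$$|P_I(z)|=|P_\emptyset(z)|=|1+z^d/2|\in[\tfrac12,\tfrac32]\qquad\text{for }|z|=1. \tag{1}$$

Let $\mathrm{saw}(t)=2(t-\lfloor t\rfloor)-1$ and $\mathrm{sign}(0)=1$.

**Definition 3.** Draw $I\subseteq[m]$ uniformly. Independently, draw a polynomial $Q$ of degree less than $d$ with i.i.d. standard Gaussian coefficients. Let $s=P_IQ\in\mathbb R^k$. The random **Huffman pattern** is
$$f_s(x)=g(s\cdot x),\qquad g(y)=\mathrm{sign}\big(y/k^2+\mathrm{saw}(k^2y)\big).$$

This is a Boolean function of $x_0,\dots,x_{k-1}$. To split it into a trend and an oscillation we use the pulse-width modulation identity
$$\mathrm{sign}(p+\mathrm{saw}(t))=p+\mathrm{saw}(t)-\mathrm{saw}\big(t+\tfrac{1+p}2\big),\qquad |p|\le1 .$$
Indeed, both sides are $-1$ if $t-\lfloor t\rfloor+\frac{1+p}2<1$, and both are $1$ otherwise. So for $|y|\le k^2$ we have $g(y)=y/k^2+\psi(y)$, where
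$$\psi(y)=\mathrm{saw}(k^2y)-\mathrm{saw}\big(k^2y+\tfrac12+\tfrac{y}{2k^2}\big),\qquad|\psi|\le2 .$$

Call $Q$ *bounded* if $\|Q\|^2\le3k$. Since $\mathbb Ee^{\|Q\|^2/4}=2^{d/2}$, this fails with probability at most $e^{-k/2}$. By (1) and Parseval's identity, $\|s\|^2=\frac54\|Q\|^2$. Hence, for bounded $Q$,
$$\|s\|\le2\sqrt k,\qquad |s\cdot x|\le2k,\qquad f_s=k^{-2}\ell_s+r_s, \tag{2}$$
where $\ell_s(x)=s\cdot x$ and $r_s(x)=\psi(s\cdot x)$.

## 3 FCNs Efficiently Learn Huffman Patterns

We begin with the positive side of the separation.

**Theorem 1.** Let $2^{-k/300}\le\epsilon<1$. There are $q,T,R,1/\tau,1/\nu$ and step sizes, all at most $\mathrm{poly}(n/\epsilon)$ and independent of the target, for which the following holds. Initialize the weights of an FCN i.i.d. from $N(0,\nu^2)$, and train it on a random Huffman pattern. Then $\|h_T-f_s\|^2\le\epsilon$ with probability at least $1-\epsilon$.

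The proof needs two lemmas, both proved in the appendix. The first says that the oscillation $r_s$ behaves like noise. Its part (b) will be used for the lower bound. Let $\mathcal B$ be the set of points where one of the two sawtooth terms of $\psi$ jumps.

**Lemma 1.** Let $I'$ be an independent copy of $I$. Put $s=P_IQ$, $s'=P_{I'}Q$ and $\beta=2^{-k/14}$. Then:

- **(a)** $\mathbb E\langle r_s,x_i\rangle^2\le\beta$ for every $i$.
- **(b)** $\mathbb E\langle r_s,r_{s'}\circ S^j\rangle^2\le\beta$ for $0\le j\le k$.
- **(c)** $\Pr_{s,x}[\mathrm{dist}(s\cdot x,\mathcal B)\le\omega]\le12k^2\omega+\beta$ for every $\omega>0$.

The second is a standard bound for training the readout.

**Lemma 2.** Let $h_u=u\cdot\Phi$ for fixed features with $\|\Phi(x)\|\le B$, and let $\|f\|\le1$. If $u_{t+1}=u_t-B^{-2}(\nabla L_f(u_t)+\xi_t)$, then for every $u^*$,
$$\|h_{u_T}-f\|\le\|h_{u^*}-f\|+\frac{B\|u_0-u^*\|}{\sqrt T}+\frac1B\sum_{t<T}\|\xi_t\| .$$
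Moreover, $\|u_T\|\le\|u_0\|+T/B+B^{-2}\sum_{t<T}\|\xi_t\|$.

**Proof of Theorem 1.** Put $\Delta=\epsilon^2/k^3$. The first step updates only $\theta$, with $\eta_0'=k^2/(\nu\Delta)$. All later steps update only $u$. We analyze the run without the factor $\min\{1,R/G\}$, and check at the end that this factor is always $1$.

*The target.* Let $\hat r=\mathbb E_x[r_s(x)x]$, a vector supported on the first $k$ coordinates. By Lemma 1(a), Lemma 1(c) and Markov's inequality, each of the following fails with probability at most $\epsilon/10$:
$$Q\text{ is bounded},\qquad\|\hat r\|_1\le10k\sqrt\beta/\epsilon,\qquad\Pr_x[\mathrm{dist}(s\cdot x,\mathcal B)\le6\Delta]\le\epsilon/10. \tag{3}$$

Let $N$ be the number of parameters. Except with probability $2\epsilon/10$, all initial weights are at most $\nu\sqrt{10N/\epsilon}$ in absolute value, and $\sum_t\|\xi_t\|_1\le10TN\tau/\epsilon$. We assume all of these events.

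*The first step.* If $\nu$ is a small enough inverse polynomial, every pre-activation is initially positive. Then $\nabla_{w_i}L_{f_s}=u_i\,\mathbb E[(h_0-f_s)x]$. Write the initial readout as $u_i=\nu\alpha_i$. By (2) we have $\mathbb E[f_sx]=s/k^2+\hat r$, so the first step replaces $w_i$ by
$$\frac{\alpha_i}{\Delta}s+e_i,\qquad e_i=w_i+\frac{\alpha_ik^2}{\Delta}\big(\hat r-\mathbb E[h_0x]\big)-\frac{k^2}{\nu\Delta}\xi_0^{w_i}. \tag{4}$$
Since $h_0$ is affine and $\mathbb Ex=0$, we have $\|\mathbb E[h_0x]\|_1\le n\sum_i|u_i|\|w_i\|_1\le\nu^2\,\mathrm{poly}(nN/\epsilon)$.

Ignoring $e_i$, neuron $i$ now computes $\sigma(1-y/t_i)$, where $y=s\cdot x$ and the *knot* is $t_i=-\Delta/\alpha_i$.

*The knots.* Consider the intervals $[(4l+1)\Delta,(4l+3)\Delta]$, $l\in\mathbb Z$, that lie in $[-3k,3k]$. There are $K\le2k/\Delta$ of them. For $\Delta\le|t|\le3k$, the density of $t_i$ at $t$ is at least $0.24\Delta/(9k^2)$. So $t_i$ falls in any given interval with probability at least $\Delta^2/(20k^2)$.

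Take $q=\lceil20k^2\Delta^{-2}\ln(10K/\epsilon)\rceil$. Except with probability $\epsilon/10$, every interval contains a knot. Select one neuron per interval, and relabel so that the selected knots are $t_1<\dots<t_K$. Consecutive knots are between $2\Delta$ and $6\Delta$ apart. Also $t_1<-2k$, $t_K>2k$, and the selected neurons have $|\alpha_i|\le1$.

*A good readout.* Let $\tilde g$ be the piecewise linear interpolant of $g$ at these knots. Then $|\tilde g|\le1$, and $\tilde g(y)=g(y)$ for every $y\in[t_1,t_K]$ with $\mathrm{dist}(y,\mathcal B)>6\Delta$. By (3), $\|\tilde g\circ\ell_s-f_s\|^2\le0.4\epsilon$.

At an interior knot, the slope of $\tilde g$ jumps by at most $2/\Delta$, and the slope of $\sigma(1-y/t_i)$ jumps by $1/|t_i|$. So we can match every jump using coefficients $|u_i^*|\le6k/\Delta$. The remainder is affine on $[t_1,t_K]$, and has size $O(k^3/\Delta^3)$ there.

The two extreme neurons are also affine on this interval. Each vanishes at one endpoint and is at least $1$ at the other, so together they represent the remainder. Thus
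$$\tilde g(y)=\sum_{i\le K}u_i^*\sigma(1-y/t_i)\ \text{ on }[t_1,t_K],\qquad\|u^*\|_1\le U=O(k^3/\Delta^3).$$
Set $u_i^*=0$ for all other neurons.

For a selected neuron, $\hat r$ contributes at most $10k^3\sqrt\beta/(\epsilon\Delta)$ to $\|e_i\|_1$. This is below $\sqrt\epsilon/(20U)$ provided that $2^{-k/28}\le\epsilon^{9.5}/\mathrm{poly}(k)$, which follows from $\epsilon\ge2^{-k/300}$. The other terms of $e_i$ contribute less than $\sqrt\epsilon/(20U)$ once $\nu$, and then $\tau$, are small enough inverse polynomials. As $\sigma$ is 1-Lipschitz,
$$\|h_{u^*,\theta_1}-f_s\|\le\sqrt{0.4\epsilon}+\sqrt\epsilon/10\le0.8\sqrt\epsilon .$$

*The remaining steps.* By (4), the features after the first step have norm at most some $B=\mathrm{poly}(n/\epsilon)$. This bound does not change when $\tau$ is decreased. Apply Lemma 2 with step size $B^{-2}$. Choose $T$, and then decrease $\tau$, so that each of its last two terms is at most $0.1\sqrt\epsilon$. This gives $\|h_T-f_s\|^2\le\epsilon$.

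Finally, $G^2\le\max_x\|\Phi(x)\|^2+n\|u\|^2$. This is polynomially bounded at initialization and, by Lemma 2, at all later steps. Take $R$ above this bound. The failure probabilities sum to less than $\epsilon$. ∎

### 3.1 Locally-Connected Networks

Theorem 1 also holds for LCNs. The $q$ neurons of the window $0,\dots,k-1$ satisfy (4), and we select the knots among them. The other neurons satisfy (4) restricted to their own windows. Their features are therefore polynomially bounded, and they get weight zero in $u^*$.

The resulting network $h_{u^*,\theta_1}$ uses a single window, so it is also a two-layer CNN with kernel size $k$. Hence a CNN with $\mathrm{poly}(k/\epsilon)$ filters can approximate the target. The failure proved next is a failure of optimization.

## 4 Learning Huffman Patterns with CNNs

We now show that a CNN of subexponential cost ends up almost uncorrelated with the target.

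**Theorem 2.** Take any CNN and any step sizes. Initialize the readout i.i.d. from $N(0,\nu^2)$, where $\nu=0$ is allowed. Initialize the body from any distribution, independently of the readout and the target. Train on a random Huffman pattern. Then, except with probability
$$\Big(1+\frac{R\sqrt T}{\tau}\Big)2^{-k/60},$$
we have $|\langle h_T,f_s\rangle|\le\|h_T\|/k$, and consequently $\|h_T-f_s\|^2\ge1-1/k^2$.

The zero predictor has squared error $1$. Together with Theorem 1, this gives the separation.

**Corollary 1.** The cost of reaching squared error $1/2$ on a random Huffman pattern, with probability $1/2$, is $\mathrm{poly}(n)$ for FCNs and LCNs. For CNNs initialized as in Theorem 2, it is at least $2^{\Omega(k)}$ and at most $2^{O(k)}\mathrm{poly}(n)$.

**Proof.** Only the last bound remains. Take a two-layer ReLU CNN with $q>2^{k+3}\log(2^k/\delta)$ filters, drawn uniformly from $\{\pm1/k\}^k$, and with biases $1/k-1$. Malach and Shalev-Shwartz (2021, Section 3) prove that, with probability at least $1-\delta$, every $k$-pattern is computed exactly by a readout of norm at most $2^{k+1}k/\sqrt q$. Start from the zero readout and apply Lemma 2. ∎

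The key to Theorem 2 is a symmetry that acts on functions. Let $a$ be a real polynomial with $|a(\omega)|=1$ at every $n$-th root of unity $\omega$. Define the **all-pass operator**
$$Af=\sum_ja_j\,f\circ S^j .$$
The map $f\mapsto f\circ S$ is orthogonal, and its eigenvalues are $n$-th roots of unity. Hence $A$ is orthogonal. Products and inverses of all-pass operators are again all-pass.

The function $Af$ need not be Boolean or local. Still, a CNN learns it exactly as well as it learns $f$.

**Lemma 3.** Initialize as in Theorem 2, and let $f$ be any real-valued function. If training on $f$ outputs $h_T$, then the output of training on $Af$ is distributed as $Ah_T$. The trajectory of the body has the same distribution in both runs.

**Proof.** Let $O$ be the linear map that fixes $\theta$ and replaces $u^{(j)}$ by $\sum_ia_iu^{(j-i)}$. It is orthogonal for the same reason as $A$. The derivative of $\Theta\mapsto h_\Theta$ is
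$$J_\Theta(\delta u,\delta\theta)=\sum_j\Big(\delta u^{(j)}\cdot\phi_\theta+u^{(j)}\cdot(\partial_\theta\phi_\theta)\,\delta\theta\Big)\circ S^j .$$
Applying $A$ to this sum, or to $h_\Theta$, convolves the readout coefficients with $a$. Therefore
$$h_{O\Theta}=Ah_\Theta,\qquad J_{O\Theta}\,O=AJ_\Theta .$$
Since $G(\Theta)$ is the Frobenius norm of $J_\Theta$, we get $G(O\Theta)=G(\Theta)$. Also,
$$\nabla L_{Af}(O\Theta)=J_{O\Theta}^*A(h_\Theta-f)=OJ_\Theta^*(h_\Theta-f)=O\,\nabla L_f(\Theta).$$
The map $O$ commutes with multiplication by the step sizes. It also preserves the distributions of the initialization and of the noise. So if $(\Theta_t)$ is a run on $f$, then $(O\Theta_t)$ is a run on $Af$. ∎

For a linear function we have $A\ell_s=\ell_{as}$, with the product taken modulo $z^n-1$. So on the target $\ell_s$, the distribution of the body depends only on the magnitudes $|s(\omega)|$. By (1), these magnitudes do not depend on $I$. We use this to remove all information about $I$ from the trend.

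**Proof of Theorem 2.** Let $A_I$ be the operator with $a(\omega)=P_\emptyset(\omega)/P_I(\omega)$ at the $n$-th roots of unity. These values have modulus one by (1). They satisfy $a(\bar\omega)=\overline{a(\omega)}$, so the interpolating polynomial $a$ is real. For bounded $Q$, equation (2) gives
$$A_If_s=f_0+\tilde r_I,\qquad f_0=k^{-2}\ell_{P_\emptyset Q},\qquad\tilde r_I=A_Ir_s .$$
The function $f_0$ does not depend on $I$.

*The functions $\tilde r_I$ are nearly orthogonal.* For each $Q$, let $\Lambda$ be the largest eigenvalue of the operator $\mathbb E_I[\tilde r_I\otimes\tilde r_I]$. Then
$$\mathbb E_I\langle v,\tilde r_I\rangle^2\le\Lambda\|v\|^2\ \text{ for all }v,\qquad\Lambda^2\le\mathbb E_{I,I'}\langle\tilde r_I,\tilde r_{I'}\rangle^2. \tag{5}$$

Let $c_j$, $j\in\mathbb Z_n$, be the coefficients of the all-pass operator $A_I^{-1}A_{I'}$. They satisfy $|c_j|\le1$ and $|\sum_jc_j|=1$. With $\gamma_j=\langle r_s,r_{s'}\circ S^j\rangle$, we have $\langle\tilde r_I,\tilde r_{I'}\rangle=\sum_jc_j\gamma_j$.

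For $k\le j\le n-k$, the two functions in $\gamma_j$ read disjoint bits, so $\gamma_j=\gamma_k$. Hence
$$|\langle\tilde r_I,\tilde r_{I'}\rangle|\le|\gamma_k|+\sum_{|j|<k}\big(|\gamma_j|+|\gamma_k|\big).$$
Exchanging $I$ and $I'$ turns $\gamma_{-j}$ into $\gamma_j$, so Lemma 1(b) applies to every term. By (5) and the triangle inequality in $L^2$,
$$\mathbb E_Q\Lambda\le4k\sqrt\beta\le2^{-k/30}. \tag{6}$$

*Comparison with the run on $f_0$.* Fix a bounded $Q$. Let $\mu_0$ and $\mu_I$ be the distributions of $(\Theta_0,\Gamma_0,\dots,\Gamma_{T-1})$ when training on $f_0$ and on $f_0+\tilde r_I$, respectively. Given the past, $\Gamma_t$ is Gaussian with covariance $\tau^2\mathrm{Id}$ in both runs. The two means differ by $\min\{1,R/G(\Theta_t)\}\,J_{\Theta_t}^*\tilde r_I$.

Applying (5) to each partial derivative of $h_\Theta$ gives $\mathbb E_I\|J_\Theta^*\tilde r_I\|^2\le\Lambda G(\Theta)^2$ for every fixed $\Theta$. Since $\mu_0$ does not depend on $I$, the chain rule and Pinsker's inequality give
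$$\mathbb E_I\,\mathrm{KL}(\mu_0\|\mu_I)\le\frac{TR^2\Lambda}{2\tau^2},\qquad\mathbb E_I\,\mathrm{TV}(\mu_0,\mu_I)\le\frac{R\sqrt{T\Lambda}}{2\tau}.$$

Under $\mu_0$, the output $h$ is independent of $I$. By (5) and Markov's inequality, the event $|\langle h,\tilde r_I\rangle|>\|h\|/(2k)$ then has probability at most $4k^2\Lambda$. Under $\mu_I$, its probability averaged over $I$ is therefore at most
$$4k^2\Lambda+\frac{R\sqrt{T\Lambda}}{2\tau}. \tag{7}$$

*Returning to $f_s$.* By Lemma 3 and the orthogonality of $A_I$, (7) also bounds the probability that training on $f_s$ gives $|\langle h_T,r_s\rangle|>\|h_T\|/(2k)$. Average over $Q$ using (6) and Jensen's inequality, and add $e^{-k/2}$ for unbounded $Q$. The total is at most $(1+R\sqrt T/\tau)2^{-k/60}$.

Outside these events, (2) gives
$$|\langle h_T,f_s\rangle|\le\Big(\frac{2\sqrt k}{k^2}+\frac1{2k}\Big)\|h_T\|\le\frac{\|h_T\|}k .$$
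Therefore $\|h_T-f_s\|^2\ge1-2\|h_T\|/k+\|h_T\|^2\ge1-1/k^2$. ∎

## 5 Changing the Architecture or the Loss

Theorem 2 places no restriction on the body, so a better design of the convolutional layers cannot help. We now examine the remaining assumptions.

**Padding.** The network of Malach and Shalev-Shwartz is unpadded, and their positive theorem allows any input distribution. The separation holds for this network under a suitable distribution. Move the pattern to positions $k,\dots,2k-1$, and append to $x$ a copy of its first $k-1$ bits. An unpadded convolution with kernel size $k$ on the longer string is a cyclic convolution on $x$. A shift is all-pass, so Theorem 2 applies. The copied bits have mean zero and are independent of the label, so the proof of Theorem 1 applies too.

**The readout initialization.** Some assumption on it is necessary. Give a two-layer CNN $q$ filters per position, and let each filter start with a nonzero readout only at its own position. Its first step is then exactly that of the LCN, and the argument of Section 3.1 shows that it learns in polynomial time. So the initial readout alone can change the cost of a CNN from exponential to polynomial.

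**The loss.** The proofs of Lemma 3 and Theorem 2 also apply to the linear loss $1-\langle h,f\rangle$, whose gradient is $-J_\Theta^*f$. This loss equals the hinge loss as long as $|h|<1$ on all inputs. Hence hinge-loss training of subexponential cost cannot, with high probability, get below $1-1/k$ while it stays in that range. Malach and Shalev-Shwartz prove their bound for FCNs in the same regime.

We prove no lower bound for the hinge loss outside this range, for the logistic loss, or for a nonlinear dense head, since Lemma 3 does not extend to them. Theorem 2 also does not cover mini-batch training without added noise. Finally, it bounds the loss and the correlation of $h_T$, and not the classification error of $\mathrm{sign}(h_T)$.

## A Additional Proofs

Lemma 1 rests on two facts. The first is a quantitative form of an argument of Odlyzko (1988).

**Lemma 4.** Let $M$ be a real matrix with $N$ columns, and suppose that at least $p$ of its singular values are at least $\lambda>0$. Then for uniform $x\in\{\pm1\}^N$ and every vector $y$,
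$$\Pr\big[\|Mx-y\|<\lambda/\sqrt N\big]\le2^{-p}.$$

**Proof.** Choose $p$ columns greedily. While fewer than $p$ have been chosen, projecting away their span leaves a matrix of operator norm at least $\lambda$. So some column lies at distance at least $\lambda/\sqrt N$ from this span, and we choose it next.

Now fix the bits of $x$ outside the chosen columns. Take two different settings of the remaining $p$ bits, and consider the last chosen column on which they differ. It shows that their images under $M$ are at least $2\lambda/\sqrt N$ apart. So at most one setting lands in the open ball around $y$. ∎

The second fact is where we use the positions of the roots. For a polynomial $D$ of degree at most $k+d$, let $M_D$ be the $2k\times d$ matrix of the map $Q\mapsto DQ$. For $x\in\{\pm1\}^{2k}$ we then have $(DQ)\cdot x=Q\cdot M_D^\top x$.

**Lemma 5.** Fix $0\le j\le k$. Let $I,I'\subseteq[m]$ and $x,x'\in\{\pm1\}^{2k}$ be uniform and independent. Put $P=P_I$, $P'=z^jP_{I'}$ and
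$$v_1=M_P^\top x,\quad v_2=M_{P'}^\top x,\quad v_3=M_P^\top x',\quad v_4=M_{P'}^\top x'.$$
Except with probability $O(k^3)(13/16)^m$, the distance from $v_1$ to $\mathrm{span}(v_2,v_3,v_4)$ is at least $1/k$.

**Proof.** *Values on $Z$.* The polynomial $P_I$ vanishes on $Z_I$. Let $\zeta\in Z\setminus Z_I$. Inside the unit disk we have $|1-\bar\zeta'\zeta|\ge|\zeta-\zeta'|$, so
$$|P_I(\zeta)|\ge(1-\rho^2)\prod_{\zeta'\in Z\setminus\{\zeta\}}|\zeta-\zeta'|=(1-\rho^2)\,d\rho^{d-1}=d\sinh\frac{\ln2}d>\frac12. \tag{8}$$

The points of $Z$ are equally spaced on a circle of radius $\rho$. So every complex polynomial $F$ of degree less than $d$ satisfies
$$\sum_{\zeta\in Z}|F(\zeta)|^2=d\sum_i\rho^{2i}|F_i|^2\in\big[\tfrac d4\|F\|^2,\ d\|F\|^2\big]. \tag{9}$$
A polynomial of any degree can be written as $F=\sum_bz^{bd}F^{(b)}$ with $\deg F^{(b)}<d$. On $Z$ it equals $\sum_b(-\frac12)^bF^{(b)}$. By (9) and Cauchy–Schwarz,
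$$\sum_{\zeta\in Z}|F(\zeta)|^2\le\tfrac{4d}3\|F\|^2. \tag{10}$$

*One direction.* Let $V$ be the matrix with columns $v_1,\dots,v_4$, and fix a unit vector $t\in\mathbb R^4$. Some coordinate satisfies $|t_i|\ge\frac12$. By the symmetry between $x$ and $x'$, we may assume that $i\in\{1,2\}$. Put $D=t_1P+t_2P'$. Then $Vt$ equals $M_D^\top x$ plus a vector that does not depend on $x$.

Let $Z'=Z_{I'\setminus I}$ if $i=1$, and $Z'=Z_{I\setminus I'}$ if $i=2$. On $Z'$, the term of $D$ that does not contain $t_i$ vanishes. By (8) and $\rho^j\ge\frac14$, we get $|D|\ge\frac1{16}$ on $Z'$.

The complex polynomials of degree less than $d$ that vanish on $Z\setminus Z'$ form a space of dimension $|Z'|$. For $F$ in this space, (9) and (10) give
$$\tfrac{4d}3\|DF\|^2\ge\sum_{\zeta\in Z'}|D(\zeta)F(\zeta)|^2\ge\tfrac1{256}\cdot\tfrac d4\|F\|^2 .$$
So $M_D$ has at least $|Z'|$ singular values that are at least $1/40$.

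Each $l\in[m]$ independently contributes two points to $Z'$ with probability $\frac14$. Applying Lemma 4 to $M_D^\top$, conditionally on $I,I',x'$, gives
$$\Pr\Big[\|Vt\|<\frac1{60\sqrt k}\Big]\le\mathbb E\,2^{-|Z'|}=(13/16)^m .$$

*All directions.* By (1), $M_P$ and $M_{P'}$ have operator norm at most $\frac32$. Hence $\|V\|\le5\sqrt k$. Take a union bound over a $\frac1{600k}$-net of the unit sphere of $\mathbb R^4$, which has $O(k^3)$ points. Outside the exceptional event, every unit vector $t$ satisfies $\|Vt\|\ge1/(120\sqrt k)\ge1/k$. This implies the claimed distance. ∎

**Proof of Lemma 1.** Away from the integers, $\mathrm{saw}(t)=-\frac2\pi\sum_{l\ge1}\frac{\sin2\pi lt}l$, and the partial sums are uniformly bounded. So a Gaussian $Y$ with any mean and with standard deviation at least $1/k$ satisfies
$$|\mathbb E\psi(Y)|\le\frac4\pi\sum_{l\ge1}e^{-2\pi^2l^2k^2}\le2^{-k}. \tag{11}$$

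Let $\mathcal E$ be the event of Lemma 5, taking $j=0$ for parts (a) and (c). It is independent of $Q$. Since $(13/16)^m\le2^{-0.074k}$, for large $k$ we have
$$16\Pr[\mathcal E^c]+8\cdot2^{-k}\le\beta. \tag{12}$$
Fix $I,I',x,x'$ in $\mathcal E$, and condition on $Q\cdot v_2$, $Q\cdot v_3$ and $Q\cdot v_4$. Then $Q\cdot v_1$ is Gaussian with standard deviation at least $1/k$, so (11) applies to it.

Expanding the squares gives
$$\mathbb E\langle r_s,x_i\rangle^2=\mathbb E\big[x_ix_i'\,\psi(Q\cdot v_1)\psi(Q\cdot v_3)\big],\qquad\mathbb E\langle r_s,r_{s'}\circ S^j\rangle^2=\mathbb E\prod_{l=1}^4\psi(Q\cdot v_l).$$
As $|\psi|\le2$, both quantities are at most the left side of (12). This proves (a) and (b).

For (c), note that $\mathcal B$ is a union of two arithmetic progressions, each with spacing at least $1/(2k^2)$. On $\mathcal E$, the variable $s\cdot x=Q\cdot v_1$ has a unimodal density bounded by $k$. The sum of such a density over any progression of spacing $\delta$ is at most $k+1/\delta$. So the probability in (c) is at most
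$$2\cdot2\omega\,(k+2k^2)+\Pr[\mathcal E^c]\le12k^2\omega+\beta. \qquad ∎$$

**Proof of Lemma 2.** Let $\bar u_t$ be the iterates without noise, started at $u_0$. The loss is convex and $B^2$-smooth. So it does not increase along $\bar u_t$, and
$$L_f(\bar u_{t+1})-L_f(u^*)\le\tfrac{B^2}2\big(\|\bar u_t-u^*\|^2-\|\bar u_{t+1}-u^*\|^2\big).$$
Summing over $t$ gives $\|h_{\bar u_T}-f\|^2\le\|h_{u^*}-f\|^2+B^2\|u_0-u^*\|^2/T$.

The noisy update is
$$u_{t+1}=\big(\mathrm{Id}-B^{-2}\mathbb E[\Phi\Phi^\top]\big)u_t+B^{-2}\mathbb E[f\Phi]-B^{-2}\xi_t .$$
The matrix has operator norm at most $1$, so $\|u_T-\bar u_T\|\le B^{-2}\sum_t\|\xi_t\|$. Since $\|h_u\|\le B\|u\|$, the first claim follows. The second follows from the same recursion and $\|\mathbb E[f\Phi]\|\le B$. ∎
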